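\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{counter}{Counterexample}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\UB}[1]{\mathbin{\mathsf{U}^{\le #1}}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\PCTL}{\mathsf{PCTL}}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\rel}{\mathrel{\mathcal{R}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}

\title{Depth Bisimulations Meet $\PCTL^*$ Equivalence for\\ Finite Probabilistic Automata: A Short Proof}
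\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Zhang, Godskesen and Nielson characterized $\PCTL^*$ equivalence on finite probabilistic automata by a chain of bisimulations indexed by depth. We give a short and complete proof of their theorem, at every depth and in the limit. It consists of one induction on state formulas and one identity, which expresses the maximal probability of a Borel event through those of bounded events. We also show, with five states, that their companion theorem for $\PCTL$ is false as stated. After strengthening their branching bisimulation, we obtain a characterization of $\PCTL$ on finite automata from the same two ingredients.
\end{abstract}

\section{Introduction}

Probabilistic automata ($\PA$s) combine random and non-deterministic choice, and their properties are commonly written in $\PCTL$ or $\PCTL^*$. The probabilistic bisimulation of Segala and Lynch~\cite{SL} preserves these logics, but separates some states that no formula separates. Song, Zhang, Godskesen and Nielson~\cite{SZGN} proposed coarser relations, in which an event is fixed first and a matching scheduler is chosen afterwards. Their main theorem~\cite[Theorem~4.10]{SZGN} says that, on a finite $\PA$, strong $i$-depth bisimilarity $\sim_i$ is the equivalence induced by the until-free formulas of depth at most $i$, and that $\bigcap_i\sim_i$ is $\PCTL^*$ equivalence. A companion theorem~\cite[Theorem~4.7]{SZGN} makes the same claims for a branching variant and $\PCTL$.

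The published route to the main theorem has several stages. Depth one is reduced to $\PCTL$ by a case analysis of formulas. Transitivity is proved by composing relations. Soundness is a simultaneous induction on state and path formulas, carried out for each logic. For the passage to full $\PCTL^*$, the reader is referred to the argument for $\PCTL$, which replaces an until by a bounded until and lets the bound grow.

That last argument does not carry over, as a small example shows. Let a state $w$ choose between staying where it is and moving to an absorbing state labelled $g$. No path satisfies $\neg(\top\U g)\wedge\X(\top\U g)$. Yet
\[
\neg(\top\UB{n} g)\wedge\X(\top\UB{n} g)
\]
has maximal probability $1$ at $w$ for every $n$, because a scheduler can enter $g$ at step $n+1$. We therefore approximate the event, from inside and by closed sets, instead of approximating the formula.

Our contributions, all for finite $\PA$s, are the following.
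\begin{itemize}
\item We prove the main theorem of~\cite{SZGN} in full (Theorem~\ref{thm:main}). A single induction on state formulas (Lemma~\ref{lem:stable}) serves every logic and every depth. We need no normal form at depth one, no composition of relations and no detour through the branching variant.
\item The passage to unbounded formulas becomes one identity, Equation~\eqref{eq:supinf}.
\item We refute the companion theorem at every depth $i\ge2$ and in the limit (Counterexample~\ref{cex:min}). It cannot be proved as published, so we prove it for a repaired definition (Theorem~\ref{thm:pctl}).
\end{itemize}
No result of~\cite{SZGN} is used. Besides elementary measure theory, we need the classical existence of optimal schedulers, and only for strict probability bounds. We include a proof of that fact too. The extensions in~\cite{SZGN} to weak relations, simulations and countable state spaces are not treated here.

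\paragraph{Organization of the paper.}
Sections~\ref{sec:pre} and~\ref{sec:pa} fix notation and state the definitions. Section~\ref{sec:strong} proves the main theorem, and Section~\ref{sec:branching} deals with $\PCTL$. Section~\ref{sec:optimal}, which readers who know the fact can skip, constructs optimal schedulers. Related work is in Section~\ref{sec:related} and closing remarks are in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Sets of states.}
Let $S$ be a finite set and $\R\subseteq S\times S$ any relation. A set $C\subseteq S$ is \emph{$\R$ downward closed} if $s\rel r$ and $r\in C$ imply $s\in C$. It is \emph{$\R$-invariant} if $s\rel r$ implies $s\in C\Leftrightarrow r\in C$. The invariant sets form a Boolean algebra and are downward closed. For symmetric $\R$ the two notions coincide. The Dirac distribution at $s$ is written $\D_s$.

\paragraph{Sets of sequences.}
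For finite $Q$, give $Q^{\N}$ the product topology. An \emph{event} is a Borel set $A\subseteq Q^\N$, and $\overline A$ is its complement. An event is \emph{bounded} if membership depends only on a prefix of fixed length. For $F\subseteq Q^\N$, let $F^{(n)}$ consist of the sequences that agree with some member of $F$ at positions $0,\dots,n$. These events are bounded and decrease with $n$, and $F=\bigcap_nF^{(n)}$ when $F$ is closed. Every Borel probability measure $m$ on $Q^\N$ is regular~\cite[Theorem~1.1]{Bil}: for each event $B$,
\begin{equation}\label{eq:regular}
m(B)=\sup\{m(F)\mid F\subseteq B,\ F\text{ closed}\}.
\end{equation}

\section{Probabilistic automata, logics and bisimulations}\label{sec:pa}

\subsection{Probabilistic automata}

Throughout we fix a \emph{finite} $\PA$, as in~\cite[Section~3]{SZGN}. It has a finite set $S$ of states and a labelling $L:S\to2^{\mathit{AP}}$, where $\mathit{AP}\neq\emptyset$. Each state $s$ has a finite, non-empty set of transitions $s\to\mu$, where $\mu$ is a distribution on $S$.

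A \emph{path} is a sequence of states. A \emph{scheduler} $\sigma$ assigns to each non-empty finite path a distribution on the transitions of its last state. With a starting state $s$, it induces a probability measure $\Prob_{\sigma,s}$ on $S^\N$. The \emph{value} of an event $A$ at $s$ is
\[
V_s(A)=\sup_\sigma\Prob_{\sigma,s}(A).
\]
If $A$ is bounded, backward induction yields a deterministic scheduler that attains this value.

\subsection{$\PCTL^*$ and its sublogics}

The state formulas $\phi$ and path formulas $\psi$ of $\PCTL^*$ are
\[
\phi::=a\mid\phi\wedge\phi\mid\neg\phi\mid\PP_{\bowtie q}(\psi),\qquad
\psi::=\phi\mid\psi\wedge\psi\mid\neg\psi\mid\X\psi\mid\psi\U\psi,
\]
with $a\in\mathit{AP}$, ${\bowtie}\in\{<,\le,\ge,>\}$ and $q\in[0,1]$. Path formulas have their LTL meaning. We write $\Sat(\cdot)$ for the set of states, or the event, that a formula defines. A state $s$ satisfies $\PP_{\bowtie q}(\psi)$ if $\Prob_{\sigma,s}(\Sat(\psi))\bowtie q$ for all $\sigma$. The bounded until $\phi_1\UB{n}\phi_2$, which requires $\phi_2$ within $n$ steps, abbreviates a formula with $n$ nested next operators.

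Each sublogic restricts all the path formulas that occur in a formula.
\begin{itemize}
\item $\PCTL^{*-}_i$ allows no $\U$, and at most $i$ nested $\mathsf X$ in a path formula, not counting those inside its state subformulas. The union over $i\ge1$ is $\PCTL^{*-}$.
\item $\PCTL^-_i$ allows $\X\phi$, and $\phi_1\UB{j}\phi_2$ with $j\le i$. The union over $i\ge1$ is $\PCTL^-$. The logic $\PCTL$ also allows $\phi_1\U\phi_2$.
\end{itemize}
From now on $\LL$ is $\PCTL^*$ or one of these sublogics, and $s\sim_\LL r$ means that $s$ and $r$ satisfy the same state formulas of $\LL$.

The next fact is classical~\cite{CY}, \cite[Section~10.6]{BK}; it is proved again in Section~\ref{sec:optimal}.

\begin{lem}\label{lem:optimal}
For every path formula $\psi$ and state $s$, some scheduler attains $V_s(\Sat(\psi))$.
\end{lem}

Let $A=\Sat(\psi)$. Directly from the semantics,
\begin{equation}\label{eq:semantics}
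s\models\PP_{\le q}(\psi)\iff V_s(A)\le q,\qquad
s\models\PP_{\ge q}(\psi)\iff 1-V_s(\overline A)\ge q.
\end{equation}
By Lemma~\ref{lem:optimal} for $\psi$ and $\neg\psi$, both equivalences also hold with strict inequalities. This is the only use of that lemma.

\subsection{Depth bisimulations}

We allow a set of states to stand in the place of a state formula, and identify a path formula built from sets with its event. Thus $\X C$ and $C\UB{i}C'$ are events. So is the \emph{cone}
\[
[C_0\cdots C_j]=C_0\wedge\X C_1\wedge\dots\wedge\mathsf X^jC_j,
\]
whose \emph{length} is $j$.

States $s$ and $r$ \emph{match on} an event $A$ if every $\sigma$ has a $\sigma'$ with $\Prob_{\sigma',r}(A)\ge\Prob_{\sigma,s}(A)$, and likewise with $s$ and $r$ exchanged. Values of bounded events are attained, so
\begin{equation}\label{eq:match}
\text{$s$ and $r$ match on a bounded event $A$}\iff V_s(A)=V_r(A).
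\end{equation}
This holds whether $\sigma$ and $\sigma'$ range over all schedulers or over deterministic ones. In particular, matching on $\X C$ means $\max_{s\to\mu}\mu(C)=\max_{r\to\mu}\mu(C)$.

\begin{defi}[{\cite[Definitions~4.1 and~4.8]{SZGN}}]\label{def:depth}
A relation $\R$ is a \emph{strong $i$-depth bisimulation} if the following holds whenever $s\rel r$.
\begin{itemize}
\item For $i=1$: $L(s)=L(r)$, and $s,r$ match on $\X C$ for every $\R$ downward closed $C$.
\item For $i>1$: $s\sim_{i-1}r$, and $s,r$ match on every union of cones of $\R$ downward closed sets in which the greatest length is $i$.
\end{itemize}
Here $\sim_i$ is the union of all strong $i$-depth bisimulations. Put ${\sim}=\bigcap_{i\ge1}\sim_i$.
\end{defi}

\begin{rem}
We measure a cone by its number of steps, as the proof of Theorem~4.10 in~\cite{SZGN} does. Section~3.1 of that paper counts its sets instead. With that count, the proof below identifies $\sim_{i+1}$ with $\sim_{\PCTL^{*-}_i}$ for $i\ge1$, and $\sim$ is unchanged.
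\end{rem}

\section{The characterization of $\PCTL^*$}\label{sec:strong}

We first describe the equivalences of all the logics at once, then compute values from bounded events, and finally combine the two.

\subsection{Stable relations}

\begin{defi}
An \emph{$(\LL,\R)$-test} is the event given by a path formula of $\LL$ with $\R$-invariant sets in the place of state formulas, or the complement of such an event. A relation $\R$ is \emph{$\LL$-stable} if $s\rel r$ implies $L(s)=L(r)$ and $V_s(A)=V_r(A)$ for all $(\LL,\R)$-tests $A$.
\end{defi}

\begin{lem}\label{lem:stable}
$\sim_\LL$ is the largest $\LL$-stable relation.
\end{lem}

\begin{proof}
The sets $\Sat(\phi)$ with $\phi\in\LL$ form a Boolean algebra on the finite set $S$, whose atoms are the classes of $\sim_\LL$. Hence every $\sim_\LL$-invariant set is some $\Sat(\phi)$, and every $(\LL,\sim_\LL)$-test is some $\Sat(\psi)$ with $\psi$ in $\LL$, or its complement. By~\eqref{eq:semantics}, the value of such a test at $s$ is determined by the formulas true at $s$. So is $L(s)$. Thus $\sim_\LL$ is stable.

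Let $\R$ be any $\LL$-stable relation. We show by induction on $\phi\in\LL$ that $\Sat(\phi)$ is $\R$-invariant, which gives $\R\subseteq{\sim_\LL}$. Atomic propositions and Boolean connectives are immediate. For $\PP_{\bowtie q}(\psi)$, the induction hypothesis makes $\Sat(\psi)$ and its complement $(\LL,\R)$-tests. Related states give them equal values, so~\eqref{eq:semantics} and its strict form apply.
\end{proof}

\subsection{From bounded to unbounded events}

\begin{lem}\label{lem:limit}\leavevmode
\begin{enumerate}[\upshape(1)]
\item If $A_0\supseteq A_1\supseteq\cdots$ are bounded events, then $V_s(\bigcap_nA_n)=\inf_nV_s(A_n)$.
\item Let $\pi$ map $S$ to a finite set $Q$, and extend it letter by letter to paths. For every event $B\subseteq Q^\N$,
\begin{equation}\label{eq:supinf}
V_s(\pi^{-1}B)=\sup_{\substack{F\subseteq B\\ F\text{ closed}}}\ \inf_n\ V_s\bigl(\pi^{-1}F^{(n)}\bigr).
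\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $c=\inf_nV_s(A_n)$ and let $\sigma_n$ attain $V_s(A_n)$. Then $\Prob_{\sigma_n,s}(A_m)\ge c$ for all $n\ge m$. The schedulers form a countable product of finite-dimensional simplices, so a subsequence of $(\sigma_n)$ converges coordinatewise to a scheduler $\sigma$. The probability of the bounded event $A_m$ is a polynomial in finitely many coordinates. Hence $\Prob_{\sigma,s}(A_m)\ge c$ for every $m$, and so $\Prob_{\sigma,s}(\bigcap_mA_m)\ge c$. The other inequality is monotonicity.

(2) Apply~\eqref{eq:regular} to the image of each $\Prob_{\sigma,s}$ under $\pi$, and exchange the suprema over $\sigma$ and $F$. This gives $V_s(\pi^{-1}B)=\sup_FV_s(\pi^{-1}F)$. Now apply~(1) to $\pi^{-1}F=\bigcap_n\pi^{-1}F^{(n)}$.
\end{proof}

\subsection{The main theorem}

\begin{thm}\label{thm:main}
On a finite $\PA$, ${\sim_i}={\sim_{\PCTL^{*-}_i}}$ for every $i\ge1$, and ${\sim}={\sim_{\PCTL^*}}$.
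\end{thm}

\begin{proof}
Write $\LL_i$ for $\PCTL^{*-}_i$.
\begin{enumerate}[(1)]
\item ${\sim_i}\subseteq{\sim_{\LL_i}}$:\\
By Lemma~\ref{lem:stable}, it suffices to show that a strong $i$-depth bisimulation $\R$ is $\LL_i$-stable. Let $s\rel r$. Descending to depth one gives $L(s)=L(r)$. Partition $S$ into the atoms of the algebra of $\R$-invariant sets; then $s$ and $r$ lie in the same atom. Whether a path belongs to an $(\LL_i,\R)$-test $A$ depends only on its atoms at positions $0,\dots,i$. So, on the paths that start in $s$ or $r$, the test $A$ coincides with a union of cones $[S\,C_1\cdots C_i]$ of invariant, possibly empty, sets. For $i=1$ this union is $\X C$ with $C$ invariant. Definition~\ref{def:depth} and~\eqref{eq:match} give $V_s(A)=V_r(A)$.

\item ${\sim_{\LL_i}}\subseteq{\sim_i}$:\\
The relation $\sim_{\LL_i}$ is symmetric, so all the events that Definition~\ref{def:depth} asks it to match are $(\LL_i,\sim_{\LL_i})$-tests. By Lemma~\ref{lem:stable} and~\eqref{eq:match}, related states match on them and have equal labels. For $i>1$ we also have ${\sim_{\LL_i}}\subseteq{\sim_{\LL_{i-1}}}\subseteq{\sim_{i-1}}$, by induction on $i$. Hence $\sim_{\LL_i}$ is a strong $i$-depth bisimulation.

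\item ${\sim}={\sim_{\PCTL^*}}$:\\
By (1) and (2), $\sim$ equals $\sim_{\PCTL^{*-}}$. It is therefore an equivalence that contains $\sim_{\PCTL^*}$, and it is $\PCTL^{*-}$-stable. Let $\pi:S\to S/{\sim}$ be the quotient map. Every $(\PCTL^*,\sim)$-test has the form $\pi^{-1}B$, where $B$ is defined by an LTL formula and hence is Borel. Each event $\pi^{-1}F^{(n)}$ in~\eqref{eq:supinf} is a finite union of cones of classes, hence a $(\PCTL^{*-},\sim)$-test. So if $s\sim r$, the right side of~\eqref{eq:supinf} is the same for $s$ and $r$. Thus $\sim$ is $\PCTL^*$-stable, and Lemma~\ref{lem:stable} gives ${\sim}\subseteq{\sim_{\PCTL^*}}$.\qedhere
\end{enumerate}
\end{proof}

In particular, the $\sim_i$ form a decreasing chain of equivalences on a finite set, which is therefore eventually constant. This recovers~\cite[Lemma~4.9]{SZGN} as a consequence.

\section{The characterization of $\PCTL$}\label{sec:branching}

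\subsection{Strong branching bisimulation}

\begin{defi}[{\cite[Definition~4.5]{SZGN}}]\label{def:branching}
Let ${\sim^{\mathsf b}_1}={\sim_1}$. For $i>1$, a relation $\R$ is a \emph{strong $i$-depth branching bisimulation} if, whenever $s\rel r$, we have $s\sim^{\mathsf b}_{i-1}r$, and $s,r$ match on $C\UB{i}C'$ for all $\R$ downward closed $C,C'$. The union of these relations is $\sim^{\mathsf b}_i$, and ${\sim^{\mathsf b}}=\bigcap_i\sim^{\mathsf b}_i$.
\end{defi}

Theorem~4.7 of~\cite{SZGN} asserts that ${\sim^{\mathsf b}_i}={\sim_{\PCTL^-_i}}$ and ${\sim^{\mathsf b}}={\sim_{\PCTL}}$. Its proof treats upper bounds on probabilities. Lower bounds behave differently, because the complement of an until event need not be an until event.

\begin{counter}\label{cex:min}
The relation $\sim^{\mathsf b}$ need not be contained in $\sim_{\PCTL^-_2}$.

Take five states $s,r,g,u,d$. Label $s$ and $r$ by $a$, and each other state by its own name. The states $g$ and $d$ are absorbing, and the only transition of $u$ is $u\to\frac12\D_g+\frac12\D_u$. Let
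\[
\mu_1=\D_u,\qquad\mu_2=\tfrac12\D_g+\tfrac12\D_d,\qquad\nu=\tfrac12\D_u+\tfrac12\D_d.
\]
The state $s$ has transitions to $\mu_1,\mu_2$, and $r$ has transitions to $\mu_1,\mu_2,\nu$. A function $f$ has a larger mean under $\nu$ than under both $\mu_1$ and $\mu_2$ exactly when
\begin{equation}\label{eq:order}
f(g)<f(u)<f(d).
\end{equation}

Let $\R$ be the equivalence that identifies only $s$ and $r$. No indicator function satisfies~\eqref{eq:order}, so $\R$ is a strong $1$-depth bisimulation.

Now let $i>1$ and let $C,C'$ be $\R$-invariant. Unless $s,r\in C\setminus C'$, the values of $C\UB{i}C'$ at $s$ and $r$ are both $0$ or both $1$. In the remaining case, each value is the largest mean of $f(t)=V_t(C\UB{i-1}C')$ over the available transitions. If $g\in C'$, then $f(g)=1$. If $g\notin C'$, then $f(u)\in\{0,1\}$, since only $u$ and $g$ are reachable from $u$. Either way~\eqref{eq:order} fails, and the two values agree. By induction on $i$, we get $s\sim^{\mathsf b}r$.

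However, $\top\UB{2}g$ has probability $\frac12$ when $\mu_1$ or $\mu_2$ is chosen, and $\frac14$ when $\nu$ is chosen. So $\PP_{\ge1/2}(\top\UB{2}g)$ holds at $s$ and fails at $r$.
\end{counter}

\subsection{Two-sided branching bisimulation}

We make two changes. Complements must be matched too, and the events of smaller depth must be matched for the downward closed sets of $\R$ itself.

\begin{defi}\label{def:twosided}
For $i\ge1$, a relation $\R$ is a \emph{two-sided $i$-depth branching bisimulation} if, whenever $s\rel r$, we have $L(s)=L(r)$, and $s,r$ match on $\X C$, on $C\UB{j}C'$ and on their complements, for all $j\le i$ and all $\R$ downward closed $C,C'$. The union of these relations is $\sim^{\mathsf t}_i$, and ${\sim^{\mathsf t}}=\bigcap_i\sim^{\mathsf t}_i$.
\end{defi}

\begin{thm}\label{thm:pctl}
On a finite $\PA$, ${\sim^{\mathsf t}_i}={\sim_{\PCTL^-_i}}$ for every $i\ge1$, and ${\sim^{\mathsf t}}={\sim_\PCTL}$.
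\end{thm}

\begin{proof}
By~\eqref{eq:match}, every relation as in Definition~\ref{def:twosided} is $\PCTL^-_i$-stable, and the converse holds for symmetric relations. Lemma~\ref{lem:stable} gives the first claim. Hence $\sim^{\mathsf t}$ equals $\sim_{\PCTL^-}$, which contains $\sim_\PCTL$ and is $\PCTL^-$-stable.

The only further tests of $\PCTL$ are $A=C\U C'$ and $\overline A$. The events $A_n=C\UB{n}C'$ increase to $A$. Exchanging two suprema gives $V_s(A)=\sup_nV_s(A_n)$, and Lemma~\ref{lem:limit}(1) gives $V_s(\overline A)=\inf_nV_s(\overline{A_n})$. So $\sim^{\mathsf t}$ is $\PCTL$-stable, and Lemma~\ref{lem:stable} applies again.
\end{proof}

The published statement does hold at depth one, since
\[
{\sim^{\mathsf b}_1}={\sim_{\PCTL^{*-}_1}}\subseteq{\sim_{\PCTL^-_1}}={\sim^{\mathsf t}_1}\subseteq{\sim^{\mathsf b}_1}.
\]
Beyond depth one, neither change suffices alone. Counterexample~\ref{cex:min} uses the same $\R$ at all depths, so it survives the second change. The next example survives the first.

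\begin{counter}
Suppose that Definition~\ref{def:branching} is changed only by also requiring a match on the complement of $C\UB{i}C'$. Extend Counterexample~\ref{cex:min} by two states $x,y$ with a common new label. Both have transitions to $\frac12\D_s+\frac12\D_x$ and to $\D_t$ for each $t\in\{x,r,g,u,d\}$. In addition, $y\to\frac34\D_s+\frac14\D_r$.

At depth one, identify $s$ with $r$ and $x$ with $y$. The extra transition of $y$ is then matched by $\D_r$. At depth $i\ge2$, identify only $x$ with $y$. Again only the case $x,y\in C\setminus C'$ needs checking. From both states the minimal probability of $C\UB{i}C'$ is $0$. From both, the maximal probability is $1$ if $C'$ meets $\{r,g,u,d\}$, is $0$ if $C'=\emptyset$, and is $1-2^{-i}\ge\frac34$ if $C'=\{s\}$. So $x$ and $y$ are related at every depth.

But $\phi=a\wedge\PP_{\ge1/2}(\top\UB{2}g)$ defines $\{s\}$, and the $\PCTL^-_2$ formula $\PP_{\le1/2}(\X\phi)$ holds at $x$ and fails at $y$.
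\end{counter}

\section{Optimal schedulers}\label{sec:optimal}

For completeness we prove Lemma~\ref{lem:optimal}, without automata on infinite words. The plan is that of Gimbert and Horn~\cite{GH}: discard the choices that lose value, then restart after each failure.

\begin{proof}[Proof of Lemma~\ref{lem:optimal}]
Let $A=\Sat(\psi)$. For a non-empty finite path $h$, let $\Prob_{\sigma,h}$ be the law of the path that begins with $h$ and is continued by $\sigma$. Put $v(h)=\sup_\sigma\Prob_{\sigma,h}(A)$.

The function $v$ takes finitely many values. Indeed, the subformulas of $\psi$ true on a path $t\omega$ are determined by the state $t$ and the subformulas true on $\omega$. So for $h=h't$, the event $\{\omega\mid h'\omega\in A\}$ is one of the finitely many Boolean combinations of the events of these subformulas, and $v(h)$ is its value at $t$.

Schedulers can be chosen independently after different extensions $ht$ of $h$. Hence
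\begin{equation}\label{eq:bellman}
v(h)=\max_\mu v(h,\mu),\qquad\text{where}\quad v(h,\mu)=\sum_t\mu(t)\,v(ht)
\end{equation}
and $\mu$ ranges over the transitions of the last state of $h$. Call $\mu$ \emph{tight} at $h$ if it attains this maximum, and call a scheduler tight if it picks only tight transitions. Fix $\delta>0$ smaller than every non-zero number of the form $v(h)$ or $v(h)-v(h,\mu)$.

\emph{Tight schedulers approach $v(h)$.}
Let $\Prob_{\sigma,h}(A)\ge v(h)-\varepsilon$. In a run of $\sigma$ from $h$, let $h_n$ be the path after $n$ further steps and $\mu_n$ the transition picked there. For every $n$,
\[
v(h)-\varepsilon\le\E\,v(h_n)=v(h)-\E\sum_{k<n}\bigl(v(h_k)-v(h_k,\mu_k)\bigr).
\]
So the probability that some $\mu_k$ is not tight is at most $\varepsilon/\delta$. Replace each non-tight pick by a tight one. The run is unchanged until the first replacement, so the resulting tight scheduler gives $A$ probability at least $v(h)-\varepsilon-\varepsilon/\delta$.

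\emph{Restarting.}
By the previous step and~\eqref{eq:regular}, each $h$ with $v(h)>0$ has a tight scheduler $\sigma_h$ and a closed set $F_h\subseteq A$ with $\Prob_{\sigma_h,h}(F_h)\ge\delta$. An \emph{attempt} started at $h$ follows $\sigma_h$, and \emph{fails} as soon as the current path is not a prefix of a member of $F_h$. Define a tight scheduler $\sigma$ from $s$ as follows. Initially and after each failure, it looks at the current path $h$. If $v(h)>0$, it starts an attempt at $h$. Otherwise it picks tight transitions forever.

Given the past, each attempt fails with probability at most $1-\delta$. So almost surely one of two things happens. Either some attempt never fails, and then the path lies in the closed set $F_h\subseteq A$. Or $v$ reaches $0$, and then it almost surely stays $0$ by~\eqref{eq:bellman}. In both cases $\limsup_nv(h_n)\le\mathbf 1_A$. Tightness gives $\E\,v(h_n)=v(s)=V_s(A)$ for all $n$. Fatou's lemma, applied to $1-v(h_n)$, now yields $V_s(A)\le\Prob_{\sigma,s}(A)$.
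\end{proof}

\section{Related work}\label{sec:related}

The relations $\sim_i$ and the statement of Theorem~\ref{thm:main} are due to Song, Zhang, Godskesen and Nielson~\cite{SZGN}. We know of no later proof, and of no earlier report that their theorem for $\PCTL$ fails. Lemma~\ref{lem:stable} follows the pattern of Hennessy and Milner~\cite{HM}, as do the bounded arguments of~\cite{SZGN}. The saving comes from comparing values on the invariant sets of an arbitrary relation, which lets one induction cover all cases. Bernardo, De Nicola and Loreti~\cite{BDL} study related one-step bisimilarities that compare extremal probabilities of groups of classes.

Lemma~\ref{lem:limit} rests on a known idea: it is an elementary instance of Choquet's approximation of capacities by compact sets~\cite{Cho}. The capacitability theorem itself is not needed, because $V_s$ is a supremum of regular measures. De Bock and de Cooman~\cite{DC}, and T'Joens and De Bock~\cite{TD}, prove continuity and approximation results of this kind for imprecise stochastic processes. Desharnais, Gupta, Jagadeesan and Panangaden~\cite{DGJP} use compactness and capacities in their logical characterization of weak bisimulation for alternating models, and~\cite[Section~7]{SZGN} adapts their method to countable $\PA$s. Those capacities are defined on sets of states, whereas ours are on sets of paths.

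Optimal schedulers for $\omega$-regular events go back to Courcoubetis and Yannakakis~\cite{CY}. Restarting arguments appear in~\cite{GH} for tail objectives and in the work of Bro\v{z}ek~\cite{Bro} for reachability. Section~\ref{sec:optimal} is a variant in which failure is detected by leaving a closed set.

\section{Conclusion and future work}\label{sec:conclusion}

On finite $\PA$s, the characterization of $\PCTL^*$ by depth bisimulations comes down to two facts. Logical equivalence is the largest stable relation, and the values of bounded events determine all other values. The same facts characterize $\PCTL$ once the branching bisimulation is repaired. The weak branching bisimulation of~\cite{SZGN} also compares only maximal probabilities of until events, so its characterization should be re-examined.

\end{document}
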